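\documentclass[final,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OA}{{\rm OA}}
\newcommand{\PI}{P^{(k,s,\lambda)}_{n;I}}
\newcommand{\x}{{\bf x}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}
\begin{frontmatter}
\title{Orthogonal array polytopes of strength two and three over a fixed alphabet are non-empty and full-dimensional for every index above $k^{1+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study the convex hull of the frequency vectors of all orthogonal arrays (OAs) with $k$ columns, $n$ symbols, strength $s$, and index $\lambda$. Fix $n\geq2$, $s\in\{2,3\}$, and $\varepsilon>0$. We prove that, for all large $k$, this polytope is non-empty and has the dimension of its linear relaxation for \emph{every} integer $\lambda\geq k^{1+\varepsilon}$. By Rao's bound, the exponent $1$ is best possible. So, at these strengths, the divisibility condition on the number of rows is sufficient almost down to Rao's bound, whether or not $n$ is a prime power. For $n\geq3$ and large $k$ we also treat all smaller indices. If the polytope is non-empty, then any additional equalities forced by integrality involve only interactions among more than $k-2\log_nk$ columns. We do not decide whether such equalities occur. Finally, we extend the existence result to mixed-level OAs of strength three with bounded numbers of levels, each occurring at least three times.
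\end{abstract}
\end{frontmatter}

\section{Introduction}
We take the symbols of an array to be the elements of $\Z_n$.
\begin{defn}
An $N\times k$ array over $\Z_n$ is an \emph{orthogonal array} $\OA(N,k,n,s)$ of \emph{strength} $s$ and \emph{index} $\lambda=N/n^s$ if any $s$ of its columns display each element of $\Z_n^s$ in exactly $\lambda$ rows.
\end{defn}
Let $x(y)$ count the rows equal to $y\in\Z_n^k$. The \emph{frequency vectors} $\x$ of the $\OA(\lambda n^s,k,n,s)$ are the solutions of the integer linear description (ILD)
\begin{equation}\label{ild}
\sum_{y:\ y|_u=z}x(y)=\lambda\quad (u\subseteq\{1,\ldots,k\},\ |u|=s,\ z\in\Z_n^u),\qquad x(y)\in\Z_{\geq0}.
\end{equation}
Their convex hull is the \emph{OA polytope} $\PI$. The linear relaxation of ILD~(\ref{ild}) is always feasible and has dimension $n^k-\sum_{j=0}^s\binom kj(n-1)^j$. We call $\PI$ \emph{full-dimensional} if it has the same dimension.

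Appa, Magos, and Mourtos~\cite{Appa} expected every non-empty polytope of index one to be full-dimensional. Bulutoglu~\cite{Bul} studied general $\lambda$. He showed that dimension is lost only in whole levels of the analysis of variance (ANOVA) decomposition, and that level $d$ can be lost only if $n$ divides $\lambda\binom{d-1}{s}$. Lee~\cite{Lee} determined the dimension for $\lambda=1$, prime power $n$, and $k\leq n+1$, and found counterexamples to the expectation in~\cite{Appa}.

Two questions remain when $n$ is fixed and $k$ grows. First, the results in~\cite{Bul} assume that $\PI\neq\emptyset$, and one wants to know for which $\lambda$ this holds. Second, the divisibility criterion excludes no level when $n\mid\lambda$. Large losses do occur: for $n=2$, $s=3$, and $k>N/3$, a theorem of Butler~\cite{Butler} removes every odd level~\cite[Example~1]{Bul}.

For $s\in\{2,3\}$, Rao's bound~\cite{Rao} shows that $\PI=\emptyset$ unless $\lambda\geq(k-1)(n-1)/n^2$. How close Rao's bound is to the truth for large $k$ is Research Problem~2.33 in~\cite{HSS}. Table~\ref{tab} collects sufficient conditions from the literature; see also the explicit constructions in~\cite{HS}. At strength three and prime power $n\geq3$, linear arrays cannot approach Rao's bound. Their columns form caps, so the theorem of Ellenberg and Gijswijt~\cite{EG} forces $N=\Omega(k^{1+c})$ for some $c=c(n)>0$. Yekhanin~\cite{Yek} records the same obstruction in his study of nonlinear codes of fixed distance.

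\begin{table}[ht]
\centering
\caption{Indices for which $\PI\neq\emptyset$, for fixed $n$ and large $k$}\label{tab}
\begin{tabular}{llll}
\hline
$s$ & $n$ & $\lambda$ & Source\\
\hline
$2,3$ & $2$ & every $\lambda\geq Ck$ & partial Hadamard matrices~\cite{dLG,GS}\\
$2$ & prime power & some $\lambda=O(k)$ & Rao--Hamming arrays~\cite{HSS}\\
$3$ & prime power & some $\lambda=O(k^{3/2})$ & products of elliptic paraboloids\\
$3$ & $3$ & some $\lambda=O(k^{1.37})$ & cap sets of Lu~\cite{Lu}\\
any & any & every $\lambda\geq k^{Cs}$ & Kuperberg, Lovett, and Peled~\cite{KLP}\\
\hline
\end{tabular}
\end{table}

Our main result answers both questions at strengths two and three, outside a window of indices whose endpoints have ratio $k^{o(1)}$.
\begin{thm}\label{thm:main}
Let $n\geq2$, $s\in\{2,3\}$, and $\varepsilon>0$. There is a $k_0=k_0(n,\varepsilon)$ such that the following hold for all $k\geq k_0$.
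\begin{enumerate}
\item[(i)] For every integer $\lambda\geq k^{1+\varepsilon}$, we have $\PI\neq\emptyset$ and
\[
\dim(\PI)=n^k-\sum_{j=0}^s\binom kj(n-1)^j .
\]
\item[(ii)] Let $n\geq3$. For every $\lambda$ with $\PI\neq\emptyset$, there is a set $T$ of integers in the interval $(k-2\log_nk,\,k]$ such that
\begin{equation}\label{eqn:dim}
\dim(\PI)=n^k-\sum_{j=0}^s\binom kj(n-1)^j-\sum_{d\in T}\binom kd(n-1)^d .
\end{equation}
\end{enumerate}
\end{thm}
Inside the window, we determine neither the feasible indices nor the set $T$.

The proof uses several classical ideas. Progression-free sets come from Behrend~\cite{Beh}. The polynomial in Lemma~\ref{lem:poly} is a relative of the approximating polynomials for the OR function~\cite{NS}. Making a signed design non-negative by adding a genuine design goes back to Graver and Jurkat~\cite{GJ} and Wilson~\cite{Wil}; the difficulty here is that the added design must have nearly linear size. To achieve this, we let two product constructions use the same row coordinates, shifted by one position. This resembles Di\c{t}\u{a}'s deformation of Kronecker products~\cite{Dita}.

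Section~\ref{sec:char} restates strength and dimension in terms of characters. Section~\ref{sec:pp} constructs one small array for each prime power $n$. Section~\ref{sec:index} passes from one small array to every large index, and Section~\ref{sec:comb} removes the restriction on $n$. In Section~\ref{sec:dim} we find the non-vanishing levels and prove Theorem~\ref{thm:main}. Section~\ref{sec:disc} treats mixed levels and lists what is left open.

Throughout, $\omega=\exp(2\pi{\rm i}/n)$. The \emph{weight} $|w|$ of a vector $w$ is the size of its support $\supp w$. We write $\E$ for an expectation or a uniform average. We often use the \emph{singleton property}: in a list of two or three objects that are not all equal, some object occurs exactly once.

\section{Characters, $J$-characteristics, and signed arrays}\label{sec:char}
\begin{defn}
A \emph{signed array} is a function $\x:\Z_n^k\to\Z$, viewed as a list of rows with integer multiplicities. Put $\hat x(w)=\sum_yx(y)\omega^{w\cdot y}$ for $w\in\Z_n^k$. \emph{Level $d$ vanishes} if $\hat x(w)=0$ whenever $|w|=d$. If levels $1,\ldots,s$ vanish, then $\x$ has \emph{strength} $s$ and \emph{index} $\hat x(0)/n^s$.
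\end{defn}
By Fourier inversion, the OAs of strength $s$ are the non-zero, non-negative signed arrays of strength $s$. The characters of weight $d$ span the $d$th ANOVA subspace $U_d$, which has dimension $\binom kd(n-1)^d$. So level $d$ vanishes exactly when all $J$-characteristics of $d$-sets of columns, in the sense of~\cite{Bul}, are zero. The first lemma is contained in~\cite[Sections~4 and~5]{Bul}.
\begin{lem}\label{lem:dim}
Let $\PI\neq\emptyset$, and let $T$ be the set of levels $d\in\{s+1,\ldots,k\}$ that vanish in every $\OA(\lambda n^s,k,n,s)$. Then equation~(\ref{eqn:dim}) holds.
\end{lem}
\begin{proof}
The polytope is invariant under $S_n\wr S_k$, so it contains the constant vector with entries $\lambda n^{s-k}$. Its translate by the negative of this vector spans a subrepresentation. The spaces $U_d$ are irreducible and pairwise inequivalent~\cite[Section~4]{Bul}. Hence this span is the sum of those $U_d$ with $d\geq1$ onto which some frequency vector has a non-zero projection.
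\end{proof}

The \emph{product} of signed arrays with column sets $A$ and $A'$ has column set $A\times A'$. For each pair of rows $y,y'$, it has the row $(a,a')\mapsto y(a)+y'(a')$ with the product of their multiplicities.
\begin{lem}\label{lem:prod}
For $s\leq3$, the product of two signed arrays of strength $s$ has strength $s$.
\end{lem}
\begin{proof}
Let $1\leq|w|\leq s$, and let $w_A,w_{A'}$ be the two marginal sums of $w$. The transform of the product at $w$ is $\hat x(w_A)\hat x'(w_{A'})$. Both marginals have weight at most $s$. At least one is non-zero, trivially if $|w|=1$ and by the singleton property otherwise.
\end{proof}
\begin{defn}
An integer $n\geq2$ is \emph{economical} if for each $\delta>0$ there is an $\OA(N,K,n,3)$ with $K\geq3$ and $N\leq K^{1+\delta}$.
\end{defn}
If $n$ is economical, then such an array exists for every sufficiently large $K$. Indeed, we can take powers of an array for $\delta/2$ by Lemma~\ref{lem:prod} and delete columns.

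\section{Constructing a small array when $n$ is a prime power}\label{sec:pp}
Let $\Delta\subset\mathbb C$ be the closed triangle whose vertices are the cube roots of unity. We first need a polynomial of low degree.
\begin{lem}\label{lem:poly}
Let $0<\eta<1$ and $\delta>0$. For every large integer $L$, there are a real polynomial $\xi$ of degree less than $\eta L$ and a complex measure $\gamma$ on $\Delta$ of total variation at most $\delta$ such that
\[
\xi(0)=1,\qquad \xi(v)=\re\int z^{3v}\,d\gamma(z)\quad(v=1,\ldots,L).
\]
\end{lem}
\begin{proof}
Let $\mathcal Q$ be the space of polynomials of degree at most $L$ that vanish to order at least $\lceil\eta L\rceil$ at $1$. Suppose that $Q\in\mathcal Q$ and $|Q(z^3)|\leq1$ on $\Delta$. Since $\Delta$ contains the disc $|z|\leq1/2$, we have $|Q(y)|\leq1$ for $|y|\leq1/8$. The maximum principle gives $|Q(y)|\leq(8|y|)^L$ for $|y|\geq1/8$, and then
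\[
|Q(y)|\leq16^L|y-1|^{\eta L}\qquad(|y-1|\leq1).
\]
So $|Q(z^3)|\leq2^{-L}$ on the part of $\partial\Delta$ where $|z^3-1|\leq32^{-1/\eta}$. Seen from $0$, this part has harmonic measure $c>0$, independent of $L$. The two-constants theorem~\cite[Section~4.3]{Ran} bounds $\log|Q(0)|$ by the harmonic average of $\log|Q(z^3)|$ over $\partial\Delta$. Hence $|Q(0)|\leq2^{-cL}$.

By the Hahn--Banach and Riesz theorems, some measure $\gamma_0$ on $\Delta$ of total variation at most $2^{-cL}$ satisfies $Q(0)=\int Q(z^3)\,d\gamma_0$ for all $Q\in\mathcal Q$. Thus the sequence
\[
\xi_0(v)=1_{\{v=0\}}-\int z^{3v}\,d\gamma_0\qquad(0\leq v\leq L)
\]
annihilates the coefficient vector of each $Q\in\mathcal Q$. The sequences with this property are the polynomials in $v$ of degree less than $\lceil\eta L\rceil$. Take $\xi=\re(\xi_0/\xi_0(0))$ and $\gamma=-\gamma_0/\xi_0(0)$.
\end{proof}

For the rest of this section, $n$ is a prime power. Fix $\eta$, and fix $L,\xi,\gamma$ from Lemma~\ref{lem:poly} with $\delta=1/(18n^2)$. Let $M\geq n^4$ be a power of $n$. Put $h=M/n$, $e(v)=\exp(2\pi{\rm i}v/M)$, and
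\[
\mathcal J=\{j\in(\Z_n\setminus\{0\})^3\mid j_1+j_2+j_3=0\}.
\]
Choose $c_1,c_2\in\{1,\ldots,n^2\}$ and a unit $\rho\in\Z_M$ independently and uniformly. Let $r\in\Z_M^3$ be a uniformly random rearrangement of $\rho\cdot(c_1,c_2,-c_1-c_2)$. For $j\in\mathcal J$ and $u\in\Z_M^3$, define
\[
\nu_j(u)=\E\big[e(r\cdot u)\mid r\equiv j\ ({\rm mod}\ n)\big].
\]
Then $\nu_{-j}=\overline{\nu_j}$, and $\nu_j(u)$ is unchanged when $j$ and $u$ are permuted simultaneously. Also, $\nu_j(v,v,v)=1$, and adding $h$ to $u_i$ multiplies $\nu_j(u)$ by $\omega^{j_i}$.
\begin{lem}\label{lem:marg}
Let $j\in\mathcal J$. Given $r\equiv j\pmod n$, each $e(r_iv)$ with $h\nmid v$ has mean zero. In particular, $\nu_j(u)=0$ if $u\in\{0,\ldots,h-1\}^3$ has exactly two equal entries.
\end{lem}
\begin{proof}
Modulo $n^2$, the triple $r$ is uniform among the triples with sum zero. So, given the condition, $r_i$ is uniform modulo $n^2$ among the lifts of $j_i$. Its conditional distribution is invariant under multiplication by $1+n\Z_M$. Since $n$ is a prime power and $n\nmid r_i$, the orbit $r_i+nr_i\Z_M$ contains $r_i+n^2\Z_M$. Hence $r_i$ is uniform on $j_i+n\Z_M$, which gives the first claim. If, say, $u_1=u_2\neq u_3$, then $r\cdot u=r_3(u_3-u_1)$, which gives the second.
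\end{proof}

Let $\mathcal F$ be the set of functions $F:\Z_M^L\to\Z_n$ whose value increases by $1$ when $h$ is added to any one coordinate. Such a function is determined by its values on $U=\{0,\ldots,h-1\}^L$, and these values are arbitrary. For $u^1,u^2,u^3\in\Z_M^L$, let $v(u)$ be the number of positions $t$ at which $u^1_t,u^2_t,u^3_t$ are not all congruent modulo $h$.
\begin{lem}\label{lem:F}
There is a probability distribution on $\mathcal F$ such that, for all $j\in\mathcal J$ and $u^1,u^2,u^3\in\Z_M^L$,
\begin{equation}\label{eqn:third}
\E\prod_{i=1}^3\omega^{j_iF(u^i)}=\xi(v(u))\prod_{t=1}^L\nu_j(u^1_t,u^2_t,u^3_t).
\end{equation}
\end{lem}
\begin{proof}
We may assume that $\mathcal J\neq\emptyset$. Both sides change by the same factor when $h$ is added to a coordinate, so it suffices to consider points of $U$. Write $\nu_j^L(u)$ for the product over $t$.

Fix $z\in\Delta$, a complex number $\varphi$ of modulus one, and $j\in\mathcal J$. Make the following independent choices.
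\begin{itemize}
\item For each $t$, choose a copy $(r_{1t},r_{2t},r_{3t})$ of $r$ conditioned on $r\equiv j\pmod n$.
\item For each $t$ and each $0\leq b<h$, choose a cube root of unity $\zeta_t(b)$ with mean $z$.
\item Choose $\alpha_1,\alpha_2$ uniformly on the unit circle, and put $\alpha_3=\varphi/(\alpha_1\alpha_2)$.
\end{itemize}
For $u\in U$, let $f_i(u)=\prod_t\zeta_t(u_t)e(r_{it}u_t)$. By Lemma~\ref{lem:marg},
\begin{equation}\label{eqn:f}
\E f_i(u)\overline{f_i(u')}=0\quad(u\neq u'),\qquad \E f_1(u^1)f_2(u^2)f_3(u^3)=z^{3v(u)}\nu^L_j(u).
\end{equation}
For the second identity, note that both sides vanish if exactly two entries agree at some position. Otherwise, the $\zeta_t$ contribute $1$ where all three entries agree and $z^3$ where all differ.

Now choose the values $F(u)$, $u\in U$, independently, with
\[
\Pr(F(u)=b)=\frac1n\Big(1+\frac13\re\sum_{i=1}^3\alpha_if_i(u)\omega^{-j_ib}\Big).
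\]
For $a\neq0$, the conditional mean of $\omega^{aF(u)}$ is
\[
\frac16\sum_{i:\,j_i=a}\alpha_if_i(u)+\frac16\sum_{i:\,j_i=-a}\overline{\alpha_if_i(u)} .
\]
Among the products of one, two, or three factors $\alpha_i^{\pm1}$, only $\alpha_i\overline{\alpha_i}$, $\alpha_1\alpha_2\alpha_3$, and $\overline{\alpha_1\alpha_2\alpha_3}$ have non-zero mean. By the first identity in~(\ref{eqn:f}), the values of $F$ on $U$ are therefore uniform and pairwise independent.

Next, take $j$ uniformly in $\mathcal J$, and fix $j'\in\mathcal J$ and distinct $u^1,u^2,u^3\in U$. Each of the six orderings of $\alpha_1,\alpha_2,\alpha_3$ matches $j'$ for exactly one $j$, and so does each ordering of their conjugates. By~(\ref{eqn:f}) and the symmetries of $\nu$,
\[
\E\prod_{i=1}^3\omega^{j'_iF(u^i)}=\frac{\re\big(\varphi z^{3v(u)}\big)}{18|\mathcal J|}\,\nu^L_{j'}(u).
\]
Write $d\gamma=\varphi(z)\,d|\gamma|$, and mix these distributions according to $18|\mathcal J|\,d|\gamma|$. This measure has mass at most one. Give the remaining mass to the uniform distribution on $\mathcal F$. Then~(\ref{eqn:third}) holds for distinct points by Lemma~\ref{lem:poly}. If exactly two points coincide, both sides vanish, by pairwise independence and Lemma~\ref{lem:marg}. If all three coincide, both sides equal $1$.
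\end{proof}

\begin{thm}\label{thm:pp}
Every prime power $n$ is economical.
\end{thm}
\begin{proof}
Let $B=\lfloor M/(2n^2)\rfloor$, and let $m$ be large. As in~\cite{Beh}, some sphere centered at the origin contains a set $A\subseteq\{0,\ldots,B-1\}^m$ with $|A|\geq B^m/(mB^2)$. A greedy choice gives a set $\mathcal C\subseteq A^L$ with $|\mathcal C|\geq2^{-L}|A|^{(1-\eta)L}$ in which any two words differ in at least $\eta L$ positions.

Choose $F$ as in Lemma~\ref{lem:F}, and choose $\theta_t\in\Z_M^m$ and $\tau_t\in\Z_M$ for $1\leq t\leq L$ independently and uniformly. In column $a\in\mathcal C$, put
\[
y(a)=F(\tau_1+\theta_1\cdot a_1,\ldots,\tau_L+\theta_L\cdot a_L).
\]
Take at most three distinct columns $a^i$ and non-zero $j_i\in\Z_n$. We show that $\omega^{\sum_ij_iy(a^i)}$ has mean zero. If $\sum_ij_i\neq0$, this follows by adding $h$ to $\tau_1$. So assume that $\sum_ij_i=0$.

For two columns, pick $t$ with $a^1_t\neq a^2_t$. This difference has a non-zero entry of absolute value less than $h$. Since $M$ is a prime power, some $\theta^*$ satisfies $\theta^*\cdot(a^1_t-a^2_t)=h$ in $\Z_M$. Adding $\theta^*$ to $\theta_t$ and $-\theta^*\cdot a^2_t$ to $\tau_t$ fixes $y(a^2)$ and increases $y(a^1)$ by $1$. Hence the mean is zero.

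For three columns, first average over $F$ by~(\ref{eqn:third}). Since $v(u)$ is a sum of indicators, one for each position, $\xi(v(u))$ is a linear combination of products of fewer than $\eta L$ of them. Each product omits a position $t$ with $a^1_t\neq a^2_t$. The positions are independent, so it suffices to prove that the factor $\nu_j$ at $t$ has mean zero. This holds if $\sum_ir_ia^i_t\neq0$ in $\Z_M^m$ for every possible $r$. Otherwise, after renumbering,
\[
c_1(a^1_t-a^3_t)+c_2(a^2_t-a^3_t)\equiv0\pmod M .
\]
The entries on the left have absolute value less than $M$, so equality holds over $\Z$. By strict convexity of the sphere, $a^1_t=a^2_t=a^3_t$, a contradiction.

The finite set $\mathcal F$ and our distribution on it do not depend on $m$. Requiring equal frequencies on all triples of columns, for all large $m$, imposes homogeneous linear equations with rational coefficients on a weighting of $\mathcal F$. These equations have a non-zero, non-negative real solution, and so they have such an integer solution. If $W$ is its total weight, we obtain an $\OA(N,|\mathcal C|,n,3)$ with $N=WM^{(m+1)L}$. Therefore
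\[
\limsup_{m\to\infty}\frac{\log N}{\log|\mathcal C|}\leq\frac{\log M}{(1-\eta)\log B}.
\]
The right side is arbitrarily close to $1$ when $\eta$ is small and $M$ is large.
\end{proof}

\section{Passing from one small array to every index}\label{sec:index}
The indices obtained so far are divisible by high powers of $n$. We now construct signed arrays whose indices are powers of a large prime, and whose rows all lie in a small OA. In this section $n\geq2$ is arbitrary and $s\in\{2,3\}$.
\begin{lem}\label{lem:mu}
Let $U$ be a non-empty finite set, and let $\Psi$ assign a value in $\{0,1,-1\}$ to each non-empty subset of $U$ of size at most $s$. There is a function $\mu:\Z_n^U\to\Z$ with $\sum_F|\mu(F)|\leq8n^6|U|^3$ such that, for $|w|\leq s$,
\[
\hat\mu(w)=\begin{cases}n^s\Psi(\supp w)&\text{if $w\neq0$ and $\sum_{z\in U}w_z=0$,}\\0&\text{otherwise.}\end{cases}
\]
\end{lem}
\begin{proof}
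The prescribed values define a linear functional $\Lambda$ on the span of the characters $\chi_w(F)=\omega^{w\cdot F}$ with $|w|\leq s$. For $G\in\Z_n^U$ with $|G|\leq s$, let $I_G(F)$ indicate that $F$ agrees with $G$ on $\supp G$. These indicators form a basis of the same span, and
\[
\Lambda(I_G)=n^{-|G|}\sum_{\supp w\subseteq\supp G}\omega^{-w\cdot G}\Lambda(\chi_w).
\]
This is an algebraic integer of modulus at most $n^s$. It is Galois invariant because $\Lambda(\chi_w)$ is rational and unchanged when $w$ is multiplied by a unit. So it is an integer.

For each $Z\subseteq\supp G$, let $\mu_G$ give multiplicity $(-1)^{|G|-|Z|}$ to the vector that equals $G$ on $Z$ and $0$ elsewhere. By inclusion--exclusion, $\sum_F\mu_G(F)I_{G'}(F)$ is $1$ if $G=G'$ and $0$ otherwise. Take $\mu=\sum_G\Lambda(I_G)\mu_G$, a sum of at most $(n|U|)^3$ terms.
\end{proof}

Let $Y$ be an $\OA(R,K,n,3)$, and let $p$ be a prime with $R<p<2R$. Suppose that the columns of $Y$ are labeled by a set $A\subseteq\Z_p$ in which $a+b=2c$ implies $a=b=c$.
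\begin{lem}\label{lem:signed}
For each $\ell\geq1$, there are a signed array $\x$ of strength $s$ and index $p^{\ell+1}$ and an OA $\x^+$ of strength three, both with column set $A^\ell$, such that $|\x|\leq\x^+$ entrywise. The array $\x^+$ has at most $C(n,\ell)\,p^{\ell+8}$ rows.
\end{lem}
\begin{proof}
Fix a linear order on $A$, and put $U=\Z_p\times A$. Define $\kappa:\Z_p\to\Z$ by $\kappa(0)=1$, $\kappa(1)=-1$, and $\kappa=0$ elsewhere. List a non-empty set $Z\subseteq U$ of size at most three as $(u_1,b_1),(u_2,b_2),(u_3,b_3)$ with $b_1\leq b_2\leq b_3$, repeating elements if necessary. Put
\[
\Psi(Z)=\begin{cases}0&\text{if }b_1=b_3,\\ \kappa(2u_3-u_1-u_2)&\text{if }b_2<b_3,\\ \kappa(u_2+u_3-2u_1)&\text{if }b_1<b_2=b_3.\end{cases}
\]
This does not depend on the listing. The formulas are symmetric in tied entries, and both listings of $\{(u,b),(u',b')\}$ with $b<b'$ give $\kappa(2u'-2u)$. Let $\mu$ be given by Lemma~\ref{lem:mu}.

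Choose a map $\phi$ from $\Z_p$ onto the $R$ row indices of $Y$ whose fibers have size $1$ or $2$. For $\theta\in\Z_p^{\ell+1}$, $a\in A^\ell$, and $1\leq t\leq\ell$, put
\[
y_\theta(a)=\sum_{g=1}^{\ell}Y(\phi(\theta_{g+1}),a_g),\qquad \pi_{\theta,t}(a)=\Big(\sum_{g<t}\theta_ga_g,\ a_t\Big)\in U.
\]
Note that $a_g$ is paired with $\theta_{g+1}$ in the first formula and with $\theta_g$ in the second.

\emph{The signed array.} For each $\theta$, include the following rows in $\x$:
\begin{itemize}
\item $y_\theta+c$ with multiplicity $n^{s-1}$, for each constant $c\in\Z_n$;
\item $y_\theta+F\circ\pi_{\theta,t}$ with multiplicity $-\mu(F)$, for each $F\in\Z_n^U$ and $1\leq t\leq\ell$.
\end{itemize}
Since $\hat\mu(0)=0$, the total multiplicity is $n^sp^{\ell+1}$.

Take at most $s$ distinct columns $a^i$ and non-zero $j_i\in\Z_n$. If $\sum_ij_i\neq0$, each $\theta$ contributes zero to the corresponding character sum. Suppose that $\sum_ij_i=0$, and let $Z_t$ be the set of the points $\pi_{\theta,t}(a^i)$. Placing $j_i$ at $\pi_{\theta,t}(a^i)$ and adding gives a vector in $\Z_n^U$. This vector is zero if $|Z_t|=1$, and has support $Z_t$ otherwise. So $\theta$ contributes
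\begin{equation}\label{eqn:contrib}
n^s\,\omega^{\sum_ij_iy_\theta(a^i)}\Big(1-\sum_{t=1}^\ell\Psi(Z_t)\Big).
\end{equation}
Let $g$ be the \emph{first} position at which the columns are not all equal. Then $\Psi(Z_t)=0$ for $t<g$, and $\Psi(Z_g)=\kappa(0)=1$. For $t>g$, either $\Psi(Z_t)$ is identically zero or it is $\kappa$ of a linear form in $\theta$. The coefficient of $\theta_g$ in this form is $\pm(b+b'-2b'')$, where $b,b',b''\in A$ are not all equal. It is non-zero, so $\sum_{\theta_g}\Psi(Z_t)=0$.

The power of $\omega$ in~(\ref{eqn:contrib}) does not depend on $\theta_g$. Indeed, $\theta_g$ enters $y_\theta$ at most through position $g-1$, where the columns agree, and $\sum_ij_i=0$. Summing~(\ref{eqn:contrib}) over $\theta_g$ thus gives zero. Hence $\x$ has strength $s$.

\emph{The dominating array.} Give $b\in\Z_p$ the weight $\beta(b)=2/|\phi^{-1}(\phi(b))|\in\{1,2\}$, so that every fiber of $\phi$ has weight $2$. Fix $F$ and $t$. Consider the array with rows
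\[
a\mapsto y_\theta(a)+F\Big(\tau+\sum_{g<t}\theta_ga_g,\ a_t\Big),\qquad\theta\in\Z_p^{\ell+1},\ \tau\in\Z_p,
\]
taken with multiplicities $\prod_g\beta(\theta_g)$. We claim that it has strength three.

Given two or three distinct columns, let $g$ now be the \emph{last} position at which they are not all equal. For a single column, let $g=\ell$. If $\theta_{g+1}$ occurs in the argument of $F$, then it adds the same quantity in all these columns, and we absorb that quantity into $\tau$. After this substitution, $\theta_{g+1}$ occurs only in the terms $Y(\phi(\theta_{g+1}),a^i_g)$. One of the labels $a^i_g$ occurs exactly once, and $Y$ has strength three. So the weighted sum over $\theta_{g+1}$ of any character supported on exactly these columns is zero. This proves the claim.

This array has $p(2R)^{\ell+1}$ rows, and those with $\tau=0$ include $y_\theta+F\circ\pi_{\theta,t}$ for every $\theta$. Let $\x^+$ consist of $|\mu(F)|$ copies of it for each pair $(F,t)$, together with $n^{s-1}$ copies for each constant $F$. Then $|\x|\leq\x^+$. Since $|U|\leq p^2$, Lemma~\ref{lem:mu} gives the stated number of rows.
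\end{proof}

\begin{thm}\label{thm:index}
Let $n$ be economical, $s\in\{2,3\}$, and $\varepsilon>0$. For all large $k$, an $\OA(\lambda n^s,k,n,s)$ exists for every integer $\lambda\geq k^{1+\varepsilon}$.
\end{thm}
\begin{proof}
Fix $\delta>0$ and an integer $L$ with $(1+\delta)(1+15/L)<1+\varepsilon$. Implied constants depend only on $n,\delta,L$. Let $K=\lceil k^{1/L}\rceil$. By repeating an array if necessary, choose an $\OA(R,K,n,3)$ $Y$ with $K^{1+\delta}\leq R\leq2K^{1+\delta}$. Choose a prime $p$ with $R<p<2R$. By~\cite{Beh}, the interval $[0,p/2)$ contains a set of $p^{1-o(1)}\geq K$ integers with no three-term progression. So the columns of $Y$ can be labeled as required for Lemma~\ref{lem:signed}.

For $0\leq i\leq L+1$, we obtain a signed array $\x_i$ with $K^L$ columns, strength $s$, and index $p^iR^{L+1-i}$. For $i\geq2$, take the array of Lemma~\ref{lem:signed} with $\ell=i-1$, and form its product with $L-\ell$ copies of $Y$. For $i=0$ and $i=1$, repeat the $L$th power of $Y$ a total of $n^sR$ and $n^sp$ times, respectively. By Lemmas~\ref{lem:prod} and~\ref{lem:signed}, each $|\x_i|$ is dominated by an OA of strength $s$ with $O(p^{L+8})$ rows. Let $\x^*$ be the sum of these OAs, and let $\lambda^*=O(p^{L+8})$ be its index.

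Write $\lambda=c\lambda^*+\lambda'$ with $0\leq\lambda'<\lambda^*$. Since $p\nmid R$, we can choose $c_0,\ldots,c_L\in\{0,\ldots,p-1\}$ successively so that
\[
\lambda'=\sum_{i=0}^{L+1}c_i\,p^iR^{L+1-i}
\]
for an integer $c_{L+1}$. Then $|c_{L+1}|=O(p^7)$. The signed array $c\x^*+\sum_ic_i\x_i$ has strength $s$ and index $\lambda$. It is non-negative as soon as $c\geq\sum_i|c_i|$. This holds for all $\lambda$ above a threshold of size $O(p^{L+15})=o(k^{1+\varepsilon})$. Finally, delete $K^L-k$ columns.
\end{proof}

\section{Combining coprime numbers of symbols}\label{sec:comb}
Pairing an array on $q$ symbols with one on $q'$ symbols in the usual way multiplies their numbers of rows. We instead let them share their row coordinates. For $F:\Z_q\times\Z_{q'}\to\Z_n$ and $b\in\Z_n$, put
\[
f_b(u,u')=1_{\{F(u,u')=b\}}-\frac1n,\qquad\alpha_b(u')=\E_uf_b(u,u'),\qquad\beta_b(u)=\E_{u'}f_b(u,u').
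\]
Call $F$ \emph{balanced} if it takes all values equally often.
\begin{lem}\label{lem:tau}
Let $n\geq3$, and let $q,q'$ be sufficiently large with $n\mid qq'$. There is a rational probability distribution on balanced functions $F$, invariant under permutations of $\Z_q$ and of $\Z_{q'}$, such that for all values of the arguments
\begin{equation}\label{eqn:mixed}
\E_F\big[\alpha_{b_1}(u'_1)\,f_{b_2}(u_2,u'_2)\,\beta_{b_3}(u_3)\big]=0 .
\end{equation}
\end{lem}
\begin{proof}
Define the rational number $\sigma(F)=\sum_b\E_{u,u'}[\alpha_b(u')f_b(u,u')\beta_b(u)]$. We first show that it takes both signs on balanced functions. Let $\iota$ and $\iota'$ be $\pm1$-valued functions on $\Z_q$ and $\Z_{q'}$, each with sum $0$ or $1$. Let $v=(2,-1,-1,0,\ldots,0)/(6n)$. Fix a sign, and choose the values of $F$ independently with
\[
\Pr(F(u,u')=b)=\frac1n+v_b\big(\iota(u)+\iota'(u')\pm\iota(u)\iota'(u')\big).
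\]
Let $q,q'\to\infty$. By Chebyshev's inequality, with high probability $\alpha_b-v_b\iota'$ and $\beta_b-v_b\iota$ are $o(1)$ in mean square, $\E f_b=o(1)$, and $\E[f_b\iota\iota']=\pm v_b+o(1)$. So $\sigma(F)=\pm\sum_bv_b^3+o(1)$, where $\sum_bv_b^3>0$. Changing $o(qq')$ values makes $F$ balanced and changes $\sigma$ by $o(1)$.

Mix two balanced functions with rational weights so that $\E\sigma=0$. Then apply independent, uniformly random permutations to $\Z_q$, $\Z_{q'}$, and $\Z_n$. The left side of~(\ref{eqn:mixed}) now depends only on the pattern of equalities among $b_1,b_2,b_3$, on whether $u_1'=u_2'$, and on whether $u_3=u_2$. When all these equalities hold, it equals $\E\sigma/n=0$. Its sum over any one of $b_1,b_2,b_3,u_1',u_3$ is zero, the last two by balance. Removing the equalities one at a time, we see that it vanishes in every case.
\end{proof}

\begin{thm}\label{thm:all}
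Every integer $n\geq2$ is economical.
\end{thm}
\begin{proof}
We use induction on the number of distinct prime divisors, starting from Theorem~\ref{thm:pp}. Write $n=n_1n_2$ with coprime $n_1,n_2>1$. Fix powers $q$ of $n_1$ and $q'$ of $n_2$ to which Lemma~\ref{lem:tau} applies. Let $\delta>0$, let $K$ be large, and put $R=(qq')^3\lceil K^{1+\delta}\rceil$. By induction and Theorem~\ref{thm:index}, there are an $\OA(R,K,q,3)$ $Y$ and an $\OA(R,K,q',3)$ $Y'$ with this same number of rows.

Choose $\theta_1,\ldots,\theta_{L+1}\in\{1,\ldots,R\}$ independently and uniformly, and choose $F$ as in Lemma~\ref{lem:tau}. In column $a\in\{1,\ldots,K\}^L$, put
\[
F(u(a),u'(a)),\quad\text{where}\quad u(a)=\sum_{t=1}^LY(\theta_t,a_t),\quad u'(a)=\sum_{t=1}^LY'(\theta_{t+1},a_t).
\]
For strength three, we need $\prod_if_{b_i}(u(a^i),u'(a^i))$ to have mean zero for any one, two, or three distinct columns $a^i$ and any symbols $b_i$. For one column, this follows from balance and invariance.

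Otherwise, let $g$ and $g'$ be the first and last positions at which the columns are not all equal. The average over $F$ is unchanged by a common translation of the $u(a^i)$, or of the $u'(a^i)$. So we may restrict both sums to $g\leq t\leq g'$. Then $\theta_g$ occurs only in $u$, and $\theta_{g'+1}$ occurs only in $u'$. Choose $i$ such that $a^i_g$ occurs exactly once, and $i'$ such that $a^{i'}_{g'}$ occurs exactly once. For two columns, take $i=i'$. Since $Y$ and $Y'$ have strength three, the pair $(u(a^i),u'(a^{i'}))$ is uniform and independent of all the other arguments. Average over this pair. If $i=i'$, the result is zero by balance. If $i\neq i'$, it is zero by~(\ref{eqn:mixed}).

Let $W$ be a common denominator for the distribution of $F$. We have constructed an $\OA(WR^{L+1},K^L,n,3)$. As $K\to\infty$, the ratio of the logarithms of its numbers of rows and columns tends to $(1+\delta)(1+1/L)$. This is arbitrarily close to $1$.
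\end{proof}

\section{Finding the non-vanishing levels and $\dim(\PI)$}\label{sec:dim}
For small indices we cannot construct arrays, so we must argue about an arbitrary one. The next two lemmas treat its low and high levels. Both need a third symbol.
\begin{lem}\label{lem:low}
Let $n\geq3$. In an $\OA(N,k,n,2)$, no level $d$ with $4\leq d<k^2/(144N)$ vanishes.
\end{lem}
\begin{proof}
We work in the $N$-dimensional space of complex functions on the rows, with inner product $\E f\bar g$. Let $X_i$ take the value $\omega^{y_i}$ on the row $y$. The functions $X_1,\ldots,X_k$ are orthonormal, so $N\geq k$. Hence $m=\lfloor d/2\rfloor$ satisfies $2\leq m<k/288$. For a set $S$ of columns, let $W(S)$ be the span of the characters of weight $m$ supported in $S$.

Choose an integer $b\in[k/8,k/4]$ uniformly; there are at least $k/9$ choices. Then choose uniformly distinct columns $i_1,\ldots,i_m$ and disjoint $b$-sets $S,S'$ avoiding them. Put
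\[
\chi=X_{i_1}X_{i_2}\cdots X_{i_m},\qquad\chi'=X_{i_1}\overline{X_{i_2}\cdots X_{i_m}}.
\]
Let $g$ and $g'$ be the orthogonal projections of $\chi$ on $W(S)$ and of $\chi'$ on $W(S')$.

Put $S_t=S\cup\{i_1,\ldots,i_t\}$, and let $V_t$ be the orthogonal complement of $W(S_{t-1})$ in $W(S_t)$. Since $\chi\in W(S_m)$, the number $\|\chi-g\|^2$ is the sum of the squared norms of the projections of $\chi$ on $V_1,\ldots,V_m$. For $t<m$, condition on $S,i_1,\ldots,i_{m-1}$ and let $i_m$ vary. For $t=m$, condition on $S\cup\{i_1\},i_2,\ldots,i_m$ and let $i_1$ vary. In both cases $V_t$ is fixed, while $\chi$ is uniform on an orthonormal family of at least $k/8$ functions. By Bessel's inequality, its projection on $V_t$ has mean squared norm at most $8\dim(V_t)/k$.

Let $\psi(b)$ be the mean of $\dim W(S)$ over all $b$-sets. This function is non-decreasing and at most $N$. Therefore
\[
\E\|\chi-g\|^2\leq\frac8k\,\E\big(\psi(b+m)-\psi(b)\big)\leq\frac8k\cdot\frac{9mN}k<\frac14 .
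\]
The same bound holds for $\chi'-g'$. So there is a choice with $\|\chi-g\|+\|\chi'-g'\|<1$.

If $d=2m$, then $\bar\chi g$ is a combination of characters of weight $d$, and its mean is $\|g\|^2>0$. If $d=2m+1$, consider $X_{i_1}^{-2}gg'$. Since $n\geq3$, it is a combination of characters of weight $d$. As $X_{i_1}^{-2}\chi\chi'=1$, its mean differs from $1$ by at most $\|\chi-g\|+\|\chi'-g'\|<1$. In either case level $d$ does not vanish.
\end{proof}

\begin{lem}\label{lem:high}
Let $n\geq3$, and suppose that $t_0=8nN/k+2n\ln N\leq k/2$. In an $\OA(N,k,n,2)$, no level $d$ with $t_0\leq d\leq k-\log_nN$ vanishes.
\end{lem}
\begin{proof}
Start with the frequency vector and eliminate columns one at a time. At each step we sum over one column, against either the constant $1$ or a function of mean zero. We keep the resulting function $\mu$ of the remaining columns non-zero. Let $m$ be the size of its support.

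If $m>1$, choose a column that is not constant on the support. Let $\mu_b$, $b\in\Z_n$, be the slices of $\mu$ along this column. There are three cases.
\begin{itemize}
\item If all slices are equal, sum against $1$. This replaces $m$ by $m/n$.
\item If some slice is zero, take the difference of a non-zero slice and a zero slice.
\item Otherwise, take the difference of two unequal slices.
\end{itemize}
In the last two cases we sum against a function of mean zero, and some non-zero slice is left out; the third case uses $n\geq3$. So $m$ drops by at least the support size of that slice.

While $m\geq8nN/k$, we choose the column more carefully. Represent the support of $\mu$ by a set $H$ of $m$ rows of the array. Strength two and Bessel's inequality give
\[
\sum_{i=1}^k\sum_{j\neq0}\Big|\sum_{y\in H}\omega^{jy_i}\Big|^2\leq Nm .
\]
If at least $k/2$ columns remain, one of them contributes at most $2Nm/k\leq m^2/(4n)$. By Fourier inversion and the Cauchy--Schwarz inequality, every slice along it has support size at least $m/(2n)$. Such a step multiplies $m$ by at most $1-1/(2n)$, so there are at most $2n\ln N$ of them. Afterwards, fewer than $8nN/k$ steps bring $m$ to $1$. In total we use $t\leq t_0\leq k/2$ columns, so the required columns are always available.

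Let $z$ be the number of steps that used the constant $1$. Then $z\leq\log_nN$. The final $\mu$ is supported on one point, so its sum against any character of the remaining $k-t$ columns is non-zero. Hence no level from $t-z$ to $k-z$ vanishes.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By Theorems~\ref{thm:index} and~\ref{thm:all}, for large $k$ there is an OA of strength $s$ with $k$ columns for every index at least $k^{1+\varepsilon/2}$. In particular, $\PI\neq\emptyset$.

Fix $d\in\{s+1,\ldots,k\}$. Take an $\OA(N_1,k-s-1,n,s)$ with $N_1=n^s\lceil k^{1+\varepsilon/2}\rceil$. Extend each of its rows by $s$ new entries in all $n^s$ ways. Then append a last entry so that the $s+1$ new entries and the first $d-s-1$ old entries have sum $0$. A character can have a non-zero sum on the resulting array only if its coefficients on the $s+1$ new columns are equal. So this array has strength $s$ and index $N_1$. By construction, some character of weight $d$, with coefficient $1$ on the last column, is identically $1$ on it.

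Adjoin the rows of an OA of strength $s$ and index $\lambda-N_1\geq k^{1+\varepsilon/2}$. If that character has sum zero on the union, add $1$ to the last column of the first array. This changes the sum and preserves the strength. So level $d$ does not vanish in some $\OA(\lambda n^s,k,n,s)$, and Lemma~\ref{lem:dim} gives~(i).

(ii) Let $T$ be as in Lemma~\ref{lem:dim}. By~(i), we may assume that $\lambda<k^{5/4}$. Take any feasible array, so that $N\leq n^3k^{5/4}$. For large $k$, the ranges in Lemmas~\ref{lem:low} and~\ref{lem:high} overlap, and $\log_nN\leq2\log_nk$. Hence $T$ contains no $d$ with $4\leq d\leq k-2\log_nk$.

It remains to exclude $d=3$ when $s=2$. Suppose that level $3$ vanishes in our array, so that it has strength three. Level $4$ does not vanish, say $\hat x(w)\neq0$ with $\supp w=\{1,2,3,4\}$. Then for some symbol $b$,
\[
\sigma_b=\sum_{y:\ y_2=b}x(y)\,\omega^{w_1y_1+w_3y_3+w_4y_4}\neq0 .
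\]
Add $1$ to the first entry of every row whose second entry is $b$. Columns $1$, $2$, and any third column remain jointly uniform, so the new array has strength two. Its transform at $(w_1,0,w_3,w_4,0,\ldots,0)$ is $(\omega^{w_1}-1)\sigma_b\neq0$. Hence $3\notin T$.
\end{proof}

\section{Generalization to mixed levels and discussion}\label{sec:disc}
In a \emph{mixed-level} OA of strength three, column $i$ has $n_i$ symbols, and any three columns display all symbol combinations equally often.
\begin{cor}
Fix $\varepsilon>0$ and a finite non-empty set $\mathcal N$ of integers at least $2$, with least common multiple $n$. Let $k$ be sufficiently large, and let $n_1,\ldots,n_k\in\mathcal N$ contain each element of $\mathcal N$ at least three times. For $N\geq k^{1+\varepsilon}$, a mixed-level OA of strength three with these levels and $N$ rows exists if and only if $n^3\mid N$.
\end{cor}
\begin{proof}
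Each $n_i^3$ must divide $N$, which gives necessity. For sufficiency, apply Theorem~\ref{thm:main}~(i) with $\varepsilon/2$ to obtain an $\OA(N,k,n,3)$, and reduce its $i$th column modulo $n_i$.
\end{proof}

For fixed $n$, $s\in\{2,3\}$, and large $k$, we have shown that the integrality constraints of ILD~(\ref{ild}) cause neither infeasibility nor additional equalities once $\lambda\geq k^{1+\varepsilon}$. For $n\geq3$, they never force the $J$-characteristics of an order between $s+1$ and $k-2\log_nk$ to vanish. This separates three or more symbols from the two-symbol family in~\cite{Bul,Butler}. Our thresholds $k_0$ are very large, and we have not tried to estimate them.

Three problems remain. The first is whether $T$ in Theorem~\ref{thm:main}~(ii) is always empty for large $k$. An argument about a single array cannot settle this, since appending a column in all $n$ possible ways makes the top level vanish. The second is whether, for $n\geq3$, strength three is possible with $O(k)$ rows. The third is to treat $s\geq4$. Sections~\ref{sec:index} and~\ref{sec:comb} rest on the singleton property, which fails for four columns that split into two equal pairs at a position.

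\begin{thebibliography}{99}
\bibitem{Appa} G. Appa, D. Magos, I. Mourtos, On multi-index assignment polytopes, Linear Algebra Appl. 416 (2006) 224--241.
\bibitem{Beh} F.A. Behrend, On sets of integers which contain no three terms in arithmetical progression, Proc. Natl. Acad. Sci. USA 32 (1946) 331--332.
\bibitem{Bul} D.A. Bulutoglu, Finding the dimension of a non-empty orthogonal array polytope, arXiv:1909.02123.
\bibitem{Butler} N.A. Butler, Results for two-level fractional factorial designs of resolution IV or more, J. Statist. Plann. Inference 137 (2007) 317--323.
\bibitem{dLG} W. de Launey, D.M. Gordon, A comment on the Hadamard conjecture, J. Combin. Theory Ser. A 95 (2001) 180--184.
\bibitem{Dita} P. Di\c{t}\u{a}, Some results on the parametrization of complex Hadamard matrices, J. Phys. A 37 (2004) 5355--5374.
\bibitem{EG} J.S. Ellenberg, D. Gijswijt, On large subsets of $\mathbb F_q^n$ with no three-term arithmetic progression, Ann. of Math. 185 (2017) 339--343.
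\bibitem{GS} S.W. Graham, I.E. Shparlinski, On RSA moduli with almost half of the bits prescribed, Discrete Appl. Math. 156 (2008) 3150--3154.
\bibitem{GJ} J.E. Graver, W.B. Jurkat, The module structure of integral designs, J. Combin. Theory Ser. A 15 (1973) 75--90.
\bibitem{HS} N. Harvey, A. Sahami, Explicit orthogonal arrays and universal hashing with arbitrary parameters, arXiv:2405.08787.
\bibitem{HSS} A.S. Hedayat, N.J.A. Sloane, J. Stufken, Orthogonal Arrays: Theory and Applications, Springer, 1999.
\bibitem{KLP} G. Kuperberg, S. Lovett, R. Peled, Probabilistic existence of regular combinatorial structures, Geom. Funct. Anal. 27 (2017) 919--972.
\bibitem{Lee} J. Lee, The dimension of multi-index assignment polytopes and Latin-square transversal polytopes, via association schemes, arXiv:2611.12780.
\bibitem{Lu} Z. Lu, A constructive lower bound for the growth constant of ternary cap sets, arXiv:2611.30110.
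\bibitem{NS} N. Nisan, M. Szegedy, On the degree of Boolean functions as real polynomials, Comput. Complexity 4 (1994) 301--313.
\bibitem{Ran} T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.
\bibitem{Rao} C.R. Rao, Factorial experiments derivable from combinatorial arrangements of arrays, Suppl. J. Roy. Statist. Soc. 9 (1947) 128--139.
\bibitem{Wil} R.M. Wilson, The necessary conditions for $t$-designs are sufficient for something, Utilitas Math. 4 (1973) 207--215.
\bibitem{Yek} S. Yekhanin, Nonlinear fixed-distance codes via real lifts of moment configurations, arXiv:2610.19960.
\end{thebibliography}
\end{document}
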